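# PATHWISE ANALYTIC MULTIPLIERS FOR POLYNOMIAL MODELS IN INPUT OPTIMISATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the saddle-point condition for an optimal input that holds, on a region of stability, under a modified input constraint qualification. If the convex model is polynomial in the decision variable, then a single multiplier function can be chosen that has a convergent one-sided power series along every path on which the coefficients of the model have one. No linear independence, strict complementarity or second-order condition is assumed.

## 1. Introduction

An optimal input of a mathematical model is characterised by a Lagrange multiplier that is a function of the input. Much of what can be deduced from such a characterisation depends on the regularity of this function. We study it for the models

$$\operatorname*{Min}_{(x)}\ f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le 0,\quad i\in\mathscr P=\{1,\dots,m\},\qquad \theta\in I, \tag{$P,\theta$}$$

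where $I\subset R^p$ and the functions $f^j\colon R^n\times R^p\to R$ are continuous, and convex in $x$ for every $\theta\in I$. These are the *convex models*. We write $F(\theta)$ for the feasible set, $\tilde F(\theta)$ for the set of optimal solutions and $\tilde f(\theta)$ for the infimum. A convex model is called *polynomial* if all $f^j(\cdot,\theta)$ are polynomials of degree at most some fixed $d$. The vector of their coefficients is then denoted by $c(\theta)$. Linear models and convex quadratically constrained quadratic models are of this kind.

Van Rooyen, Sears and Zlobec [13] introduced modified input constraint qualifications (MICQ) and proved that, under such a condition, an optimal input gives a saddle point of a restricted Lagrangian. Their multiplier function $U(\theta)$ is found by a separation argument, one input at a time. It is bounded and, under a further lower semicontinuity assumption, its limit points are multipliers at the optimal input (see [13], and also [10] and [15]). Characterisations without a constraint qualification, including global ones for partly convex programs, can be found in [14], [16] and [17]. To our knowledge, none of them provides a differentiable multiplier function.

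More is known about Kuhn-Tucker multipliers. For analytic data they are analytic if linear independence, strict complementarity and second-order sufficiency all hold [9]. For linear programs with one parameter these conditions can be avoided by working over an ordered field of functions, as Jeroslow did [11]. For nonlinear polynomial programs, the method of real closed fields gives only Puiseux series, that is, series in fractional powers of the parameter (see [1] and [4]). Fractional powers do occur in the Kuhn-Tucker multipliers, even for quadratic models that satisfy Slater's condition.

We show that they can always be avoided in the saddle-point condition of [13], provided that the model is polynomial. Under an MICQ, on an arbitrary region of stability, there is one function $U$ such that $U(\theta(t))$ is a convergent power series in $t$, for small $t>0$, whenever $c(\theta(t))$ is (Theorem 4.1). The same holds for the characterisation that requires no constraint qualification. For analytic models that are not polynomial we prove a weaker statement, for one path and one bounded set of decision variables at a time.

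The proof rests on a multiplier theorem for convex polynomials over ordered fields that need not be real closed (Section 3). The use of ordered fields is suggested by [4] and [11], and the passage from fields to functions is the usual ultrafilter argument of real algebraic geometry [5]. The new steps are Lemmas 3.2 and 3.3. In Section 5 we deduce a first-order necessary condition along analytic paths. The examples in Section 6 show that the main result fails for analytic dependence on $x$ and for $C^\infty$ dependence on $\theta$, and that it cannot be made two-sided.

## 2. Preliminaries

Throughout, $\theta^*\in I$ is an input at which an optimal solution $\tilde x(\theta^*)$ exists, and $\theta^*\in S\subset I$.

**2.1 DEFINITION.** The set $S$ is a *region of stability* at $\theta^*$ if every open set that meets $F(\theta^*)$ also meets $F(\theta)$ for all $\theta\in S$ close to $\theta^*$. The input $\theta^*$ is *locally optimal* relative to $S$ if $\tilde f(\theta)\ge\tilde f(\theta^*)$ for all $\theta\in S$ close to $\theta^*$.

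As in [13], let

$$\mathscr P^=(\theta)=\{i\in\mathscr P: f^i(x,\theta)=0\text{ for all }x\in F(\theta)\},\qquad \mathscr P^<(\theta)=\mathscr P\setminus\mathscr P^=(\theta),$$

$$F^=(\theta)=\{x: f^i(x,\theta)=0,\ i\in\mathscr P^=(\theta)\},\qquad F^=_*(\theta)=\{x: f^i(x,\theta)\le0,\ i\in\mathscr P^=(\theta^*)\}.$$

We number the constraints so that $\mathscr P^<(\theta^*)=\{1,\dots,q\}$. The restricted Lagrangian is

$$L^<_*(x,u;\theta)=f^0(x,\theta)+\sum_{i=1}^q u_if^i(x,\theta).$$

**2.2 DEFINITION** [13]. An *MICQ holds* at $\theta^*$ relative to $S$ if, for all $\theta\in S$ close to $\theta^*$, there is no solution of

$$f^0(x,\theta)<\tilde f(\theta^*),\qquad f^i(x,\theta)<0,\quad i=1,\dots,q,\qquad x\in F^=(\theta). \tag{$MC,\theta$}$$

At a locally optimal input this is so, for instance, when $\mathscr P^=(\theta)$ is constant on $S$. The following is the result that we shall strengthen.

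**2.3 THEOREM** [13, Theorem 3.3]. *Let the model be convex, with $\tilde F(\theta^*)$ bounded. Let $\theta^*$ be locally optimal relative to a path-connected region of stability $S$ on which an MICQ holds. Then, for some neighbourhood $N$ of $\theta^*$, there is a function $U\colon N\cap S\to R^q_+$ with*

$$L^<_*(\tilde x(\theta^*),u;\theta^*)\le L^<_*(\tilde x(\theta^*),U(\theta^*);\theta^*)\le L^<_*(x,U(\theta);\theta) \tag{2.1}$$

*for all $\theta\in N\cap S$, $u\in R^q_+$ and $x\in F^=(\theta)$.*

The left-hand side of (2.1) is at most $\tilde f(\theta^*)$, with equality at $u=0$. Hence (2.1) is equivalent to

$$L^<_*(x,U(\theta);\theta)\ge\tilde f(\theta^*)\qquad\text{for all }\theta\in N\cap S,\ x\in F^=(\theta). \tag{2.2}$$

The next facts are standard (compare [3] and [17]).

**2.4 LEMMA.** *Let the model be convex.*

(i) *If $F(\theta)\ne\varnothing$, then $F^=(\theta)=\{x: f^i(x,\theta)\le0,\ i\in\mathscr P^=(\theta)\}$. If, in addition, the constraints are analytic in $x$, then $F^=(\theta)$ is the affine hull of $F(\theta)$.*

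(ii) *If $S$ is a region of stability, then there are a bounded neighbourhood $N$ of $\theta^*$, a number $\delta>0$ and a bounded family of points $x_\theta\in F(\theta)$, $\theta\in N\cap S$, with $f^i(x_\theta,\theta)\le-\delta$ for $i=1,\dots,q$.*

PROOF. Averaging finitely many feasible points gives $\hat x\in F(\theta)$ with $f^i(\hat x,\theta)<0$ for all $i\in\mathscr P^<(\theta)$. Suppose that $f^i(x,\theta)\le0$ for all $i\in\mathscr P^=(\theta)$. Then $x'=\hat x+s(x-\hat x)$ is feasible for small $s>0$. Thus $x$ lies in the affine hull of $F(\theta)$, and $0=f^i(x',\theta)\le sf^i(x,\theta)\le 0$ for $i\in\mathscr P^=(\theta)$. Conversely, an analytic function that vanishes on a convex set vanishes on its affine hull. This proves (i). For (ii), take $\hat x$ at $\theta^*$ and choose $x_\theta\in F(\theta)$ close to it. □

**2.5 DEFINITION.** A function of $t\in(0,\varepsilon)$ is *meromorphic at $0+$* if, for small $t>0$, it is the sum of a convergent series $\sum_{k\ge k_0}a_kt^k$ with integer exponents. It is *analytic at $0+$* if one can take $k_0=0$.

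A function meromorphic at $0+$ has constant sign for small $t>0$. If it is bounded, then it is analytic at $0+$.

Two published results will be used repeatedly.

(T1) *The Tarski-Seidenberg theorem* [5]. Every first-order formula in the language of ordered fields is equivalent, over all real closed fields at once, to a Boolean combination of polynomial inequalities. In particular, such formulae define semialgebraic sets, and a first-order statement that is true over $R$ is true over every real closed field containing $R$. We call the last property *transfer*.

(T2) *The Frank-Wolfe theorem for convex polynomials* [2]. A convex polynomial that is bounded below on a nonempty set, defined by finitely many inequalities $g^i\le0$ with convex polynomials $g^i$, attains its infimum on that set.

## 3. Multipliers without fractional powers

Let $K\supset R$ be an ordered field and let $\bar K$ be its real closure. An element of $\bar K$ is *finite* if its absolute value is below some real number, and *infinitesimal* if its absolute value is below every positive real number. We write $a\approx b$ if $a-b$ is infinitesimal. The finite elements of $K$ form a valuation ring with residue field $R$.

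In Lemmas 3.2–3.4 we assume that $K$ is *Henselian*. This means that if the coefficients of a monic polynomial over $K$ differ infinitesimally from those of a real polynomial with a simple real root $r$, then it has a root $a\approx r$ in $K$. Equivalently, the valuation of $K$ extends uniquely to an algebraic closure [8, Section 4.1].

For $a\in\bar K$, let $\pi a\in K$ be the arithmetic mean of the conjugates of $a$ over $K$. Thus $\pi a=\operatorname{Tr}_{E/K}(a)/[E:K]$ for every finite extension $E$ containing $a$. The map $\pi$ is $K$-linear and fixes $K$. We apply it to vectors componentwise. Since the valuation extends uniquely, conjugates have the same valuation, so $\pi a/a$ is finite for every $a\neq0$.

Call a nonzero $a\in\bar K$ *regular* if $a/k\approx1$ for some $k\in K$. The regular elements form a multiplicative group, and

$$\pi a/a\approx1\ \text{ if $a$ is regular},\qquad \pi a/a\approx0\ \text{ otherwise}. \tag{3.1}$$

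Indeed, if $a=k(1+e)$ with $e\approx0$, then $\pi a=k(1+\pi e)$ with $\pi e\approx0$. On the other hand, if $\pi a/a\approx r$ for a real $r\ne0$, then $k=\pi a/r$ shows that $a$ is regular.

The guiding example is the field $K_0$ of germs meromorphic at $0+$, ordered by their signs for small $t>0$. It is Henselian by the implicit function theorem, and its real closure is the field of convergent Puiseux series. There $\pi$ deletes the terms with non-integer exponents, and a series is regular when its leading exponent is an integer.

**3.1 DEFINITION.** A set $C\subset\bar K^l$ is *inward* if, for every $x\in C$, the point $x+s(\pi x-x)$ belongs to $C$ for all sufficiently small $s>0$ in $\bar K$.

Finite intersections of inward sets are inward. So are their images under linear maps with coefficients in $K$, and their sections obtained by fixing a coordinate at a value in $K$. Moreover,

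$$\text{if an inward subset of $\bar K$ has a least element $a>0$, then $a$ is regular.} \tag{3.2}$$

For then $\pi a\ge a$, and (3.1) applies.

**3.2 LEMMA.** *Let $g$ be a polynomial with coefficients in $K$ that is convex on $\bar K^l$. Then $\{x\in\bar K^l: g(x)\le0\}$ is inward.*

PROOF. Let $d$ bound the degree of $g$. If $\rho$ is a real convex polynomial in one variable, of degree at most $d$, with $\rho(0)=\rho'(0)=0$, then

$$\rho'(1)-\rho(1)=\int_0^1s\,|\rho''(s)|\,ds,\qquad \rho(1)=\int_0^1(1-s)\,|\rho''(s)|\,ds. \tag{3.3}$$

The two integrals are norms of $\rho''$ in a finite-dimensional space. Hence there is a real $\gamma>0$, depending only on $d$, such that

$$\rho'(1)-\rho(1)\ge\gamma\rho(1)\ge0. \tag{3.4}$$

By transfer, (3.4) also holds for such polynomials over $\bar K$.

Points with $g(x)<0$ are covered by continuity, so let $g(x)=0$. Put $z=\pi x$, $y=x-z$ and

$$\rho(s)=g(z+sy)-g(z)-s\nabla g(z)y.$$

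Then $0=g(z)+\nabla g(z)y+\rho(1)$. Both $g(z)$ and $\nabla g(z)$ have their entries in $K$, and $\pi y=0$. Applying $\pi$, we therefore obtain

$$g(z)=-\pi(\rho(1)),\qquad \nabla g(z)y=\pi(\rho(1))-\rho(1).$$

If $\rho(1)=0$, then $g(z)=0$, and $g\le0$ on the segment from $x$ to $z$ by convexity. If $\rho(1)>0$, then (3.4) and (3.1) give

$$\nabla g(x)y=\nabla g(z)y+\rho'(1)\ge\rho(1)\left[\gamma+\frac{\pi(\rho(1))}{\rho(1)}\right]>0.$$

Hence $g(x-sy)<0$ for all small $s>0$. □

We now show that an inward set in the plane can be separated from the negative quadrant by a line whose slope lies in $K$.

**3.3 LEMMA.** *Let $D\subset\bar K^2$ be closed, convex, semialgebraic and inward, with $D+\bar K^2_+\subset D$. Suppose that $D$ contains a point $(a,b)$ with $a<0$, and that $b\ge0$ whenever $(0,b)\in D$. Then there is $u\in K$, $u\ge0$, such that $b+ua\ge0$ for all $(a,b)\in D$.*

PROOF. The following facts are elementary over $R$ and hold over $\bar K$ by transfer. The minimum $\mu=\min\{b:(0,b)\in D\}\ge0$ exists. A supporting line at $(0,\mu)$ is not vertical, so there is $u^*\in\bar K$ with

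$$b+u^*a\ge\mu\quad\text{on }D. \tag{3.5}$$

Finally, $\Lambda=\{u\in\bar K: b+ua\ge0\text{ on }D\}$ is a closed bounded interval of non-negative elements, and it contains $u^*$.

Suppose that $\Lambda\cap K=\varnothing$. Then $u^*-\pi u^*$ is nonzero; let $\sigma$ be its sign. Apply to $D$ the invertible map $(a,b)\mapsto(\sigma a,\ b+(\pi u^*)a)$. The new set is closed, convex, semialgebraic and inward, and it has the same $\mu$. The interval $\Lambda$ and the element $u^*$ are transformed by $u\mapsto\sigma(u-\pi u^*)$, and (3.5) is preserved. The inclusion $D+\bar K_+^2\subset D$ will not be needed again. We may thus assume that

$$u^*>0,\qquad \pi u^*=0,\qquad \Lambda\cap K=\varnothing.$$

By (3.1), $u^*$ is not regular.

Let $u_1=\min\Lambda$. Since $0\notin\Lambda$, we have $u_1>0$. Since $u_1/2\notin\Lambda$, some $(a_1,b_1)\in D$ satisfies

$$b_1+\tfrac12u_1a_1<0\le b_1+u_1a_1.$$

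Hence $a_1>0$ and $-b_1>u_1a_1/2>0$.

Choose $k\in K$ such that $b_1<k<\mu$ and $\mu-k$ is regular. If $\mu>0$, then $k=0$ will do, by (3.2). If $\mu=0$, any $k\in K$ with $b_1<k<0$ will do. Such an element exists because $1/|b_1|$, being algebraic over $K$, is bounded by an element of $K$.

Consider the section $\{a:(a,k)\in D\}$. The segment from $(0,\mu)$ to $(a_1,b_1)$ shows that it contains

$$\frac{(\mu-k)a_1}{\mu-b_1}<\frac{2(\mu-k)}{u_1}.$$

By (3.5) it is bounded below by $(\mu-k)/u^*>0$. It has a least element $\alpha$, by transfer, and $\alpha$ is regular by (3.2). Therefore $w=(\mu-k)/\alpha$ is regular, and

$$u_1/2\le w\le u^*.$$

The quotient $w/u^*$ is infinitesimal, for otherwise $u^*$ would be regular too. Using (3.1), we get

$$u_1\le2w\le3\pi w\le4w\le u^*.$$

Thus $3\pi w\in\Lambda\cap K$, which is a contradiction. □

Let us call a tuple of polynomials $g^0,\dots,g^m$ in $n$ variables *admissible*, over a given real closed field, if

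(a) all $g^j$ are convex;

(b) some point of $X=\{x:g^i(x)\le0,\ i>q\}$ satisfies $g^i(x)<0$ for $i=1,\dots,q$;

(c) $g^0(x)\ge0$ whenever $g^i(x)\le0$ for $i=1,\dots,m$.

A *multiplier* for the tuple is a vector $u\ge0$ such that $g^0+\sum_{i=1}^qu_ig^i\ge0$ on $X$.

**3.4 LEMMA.** *A tuple with coefficients in $K$ that is admissible over $\bar K$ has a multiplier in $K^q$.*

PROOF. We use induction on $q$. For $q=0$ the claim is (c). For $q\ge1$, let $D$ be the projection, on the $(a,b)$-plane, of the set

$$\{(x,a,b): g^1(x)\le a,\ \ g^0(x)\le b,\ \ g^i(x)\le0,\ i\ge2\}. \tag{3.6}$$

It is convex and semialgebraic, and it is inward by Lemma 3.2. Over $R$ such a projection is closed, because (T2) shows that $(a-a_0)^2+(b-b_0)^2$ attains its infimum on (3.6) for every $(a_0,b_0)$. So $D$ is closed by transfer. Clearly $D+\bar K_+^2\subset D$, and the remaining hypotheses of Lemma 3.3 follow from (b) and (c).

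We obtain $u_1\in K$, $u_1\ge0$, such that $g^0+u_1g^1\ge0$ whenever $g^i\le0$ for all $i\ge2$. Replace $g^0$ by $g^0+u_1g^1$ and delete $g^1$. The new tuple is admissible, with the same $X$ and with $q-1$ in place of $q$, and its coefficients lie in $K$. □

With $K=K_0$ the lemma gives multipliers along one path. Other Henselian fields will give a rule that serves all paths at once.

Call a function $\phi\colon R^\nu\to R$ *unramified* if its graph is semialgebraic and $\phi(c(t))$ is meromorphic at $0+$ whenever $c(t)$ is. Continuity is not required. Polynomials are unramified. So are the indicator functions of semialgebraic sets, since a polynomial in $c(t)$ has constant sign for small $t>0$. The class is closed under sums, products and reciprocals (with $1/0=0$).

**3.5 THEOREM.** *Fix $n,m,q,d$, and let $\Sigma\subset R^\nu$ be the set of coefficient vectors of the real admissible tuples of degree at most $d$. There is a map $\Phi\colon R^\nu\to R^q$, with unramified components, such that $\Phi(c)$ is a multiplier for every $c\in\Sigma$.*

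PROOF. The set $\Sigma$ is semialgebraic by (T1). Call a semialgebraic set $A\subset R^\nu$ *good* if some map with unramified components gives a multiplier at every point of $A\cap\Sigma$. Semialgebraic subsets of good sets are good. Finite unions of good sets are good, because the maps can be glued with indicator functions.

Suppose that $R^\nu$ is not good. Then the Boolean algebra of semialgebraic sets has an ultrafilter $\mathscr F$ with no good member. The complement of $\Sigma$ is good, so $\Sigma\in\mathscr F$.

Identify two semialgebraic functions on $R^\nu$ if they agree on a member of $\mathscr F$. The classes form an ordered field $\bar K\supset R$. It is real closed, since square roots, and the least real root of a monic polynomial of odd degree, are semialgebraic functions. By (T1), a first-order formula holds for given classes in $\bar K$ exactly when it holds pointwise for their representatives on a member of $\mathscr F$.

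The classes of the unramified functions form a subfield $K$, which contains $R$ and the classes of the coordinate functions. Every element of $\bar K$ is the unique solution of a formula with parameters in $K$, namely the formula describing the graph of a representative. An isolated solution of a Boolean combination of polynomial inequalities in one variable is a root of one of the nonzero polynomials involved. Hence $\bar K$ is algebraic over $K$, and is its real closure.

Next, $K$ is Henselian. Let the non-leading coefficients of a monic polynomial be represented by an unramified vector $\phi$. Suppose that they differ infinitesimally from those of a real polynomial with a simple real root $r$. Take a small closed box $Q$ centred at the real coefficient vector. The root close to $r$ is a semialgebraic analytic function $H$ of the coefficients on a neighbourhood of $Q$. The values of $\phi$ lie in $Q$ on a member of $\mathscr F$, and elsewhere we redefine $\phi$ as the centre of $Q$. If $c(t)$ is meromorphic at $0+$, then $\phi(c(t))$ is bounded and meromorphic, hence analytic at $0+$, and so is $H(\phi(c(t)))$. Thus $H\circ\phi$ is unramified. Its class is a root in $K$, and it differs infinitesimally from $r$ by the continuity of $H$.

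Now take the tuple whose coefficients are the classes of the coordinate functions. It is admissible over $\bar K$, because $\Sigma\in\mathscr F$. By Lemma 3.4 it has a multiplier in $K^q$. An unramified representative of this vector is a multiplier at every point of some member of $\mathscr F$. That member is good, which is a contradiction. □

## 4. Analyticity of the Lagrange multipliers

We can now prove the main result. Its first part is Theorem 2.3 without the assumptions that the separation argument does not need. The substance is in the second part.

**4.1 THEOREM.** *Let $(P,\theta)$ be a convex model with an optimal solution at $\theta^*$, and let $S$ be any region of stability at $\theta^*$.*

(i) *An MICQ holds relative to $S$ if, and only if, there are a neighbourhood $N$ of $\theta^*$ and a bounded function $U\colon N\cap S\to R^q_+$ satisfying* (2.1). *In that case $\theta^*$ is locally optimal relative to $S$.*

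(ii) *If an MICQ holds and the model is polynomial, then $U$ can be chosen so that*

$$t\mapsto U(\theta(t))\ \text{ is analytic at }0+$$

*for every path $\theta(t)\in N\cap S$, $0<t<\varepsilon$, along which $c(\theta(t))$ is analytic at $0+$. If also $\theta(t)\to\theta^*$ as $t\to0+$, then* (2.1) *remains true with $U(\theta^*)$ replaced by $\lim_{t\to0+}U(\theta(t))$.*

PROOF. Inequality (2.2) excludes solutions of $(MC,\theta)$. It also gives $f^0(x,\theta)\ge\tilde f(\theta^*)$ on $F(\theta)$, which is local optimality.

Conversely, let an MICQ hold. Take $N$, $\delta$ and $x_\theta$ from Lemma 2.4, with $N$ so small that $(MC,\theta)$ has no solution for $\theta\in N\cap S$. For such $\theta$, no index $i\le q$ belongs to $\mathscr P^=(\theta)$. Put

$$g^0=f^0(\cdot,\theta)-\tilde f(\theta^*),\qquad g^i=\begin{cases}f^i(\cdot,\theta)&\text{if }1\le i\le q\text{ or }i\in\mathscr P^=(\theta),\\ 0&\text{for the other }i\in\mathscr P.\end{cases} \tag{4.1}$$

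By Lemma 2.4, $X=F^=(\theta)$, and conditions (a) and (b) hold. If $x$ violated (c), then $x+s(x_\theta-x)$ would solve $(MC,\theta)$ for small $s>0$. So (c) holds as well.

For finite convex functions, (a)–(c) imply the existence of a multiplier; this is the Kuhn-Tucker theorem under Slater's condition [12, Theorem 28.2]. A choice of a multiplier $U(\theta)$ for each $\theta$ gives (2.2). Putting $x=x_\theta$ in (2.2), we find that every such choice satisfies

$$\delta\sum_{i=1}^qU_i(\theta)\le f^0(x_\theta,\theta)-\tilde f(\theta^*). \tag{4.2}$$

The right-hand side is bounded on $N\cap S$, and (i) is proved.

Now let the model be polynomial, and let $\hat c(\theta)\in\Sigma$ be the coefficient vector of the tuple (4.1). With $\Phi$ from Theorem 3.5, define

$$U(\theta)=\Phi(\hat c(\theta)).$$

Suppose that $c(\theta(t))$ is analytic at $0+$. By (T1), the condition $i\in\mathscr P^=(\theta)$ is a semialgebraic condition on $c(\theta)$. Hence $\mathscr P^=(\theta(t))$ is constant for small $t>0$, and $\hat c(\theta(t))$ is analytic at $0+$. Therefore $U(\theta(t))$ is meromorphic at $0+$. By (4.2) it is bounded, so it is analytic at $0+$.

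Finally, let $\theta(t)\to\theta^*$ and $\bar u=\lim U(\theta(t))$. By Lemma 2.4, every $x\in F^=(\theta^*)$ is an affine combination of finitely many points of $F(\theta^*)$. By stability, these points are limits of points of $F(\theta(t))$. The same affine combination of the latter points gives $x(t)\in F^=(\theta(t))$ with $x(t)\to x$. Passing to the limit in (2.2), we obtain $L^<_*(x,\bar u;\theta^*)\ge\tilde f(\theta^*)$, as required. □

In particular, if $S$ is an interval with the endpoint $\theta^*$ and $c$ is analytic, then (2.1) holds near $\theta^*$ with a function $U$ that is the sum of a power series in $\theta-\theta^*$.

The characterisation of [14], quoted in [13, Theorem 2.3], requires no constraint qualification. It can be strengthened in the same way.

**4.2 COROLLARY.** *Let the convex model be polynomial and let $S$ be a region of stability at $\theta^*$. Then $\theta^*$ is locally optimal relative to $S$ if, and only if, there are a neighbourhood $N$ of $\theta^*$ and a function $U\colon N\cap S\to R_+^q$ such that*

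$$L^<_*(x,U(\theta);\theta)\ge\tilde f(\theta^*)\qquad\text{for all }\theta\in N\cap S,\ x\in F^=_*(\theta),$$

*and $U(\theta(t))$ is analytic at $0+$ along every path in $N\cap S$ along which $c(\theta(t))$ is.*

PROOF. Sufficiency follows from $F(\theta)\subset F^=_*(\theta)$. For necessity, take $g^i=f^i(\cdot,\theta)$ for all $i\in\mathscr P$ in (4.1). Then $X=F_*^=(\theta)$, and (c) is local optimality. Apply $\Phi$ and use (4.2) as before. □

Theorem 4.1(ii) is false for models that are merely analytic in $x$ (Example 6.2). Along a given path, however, the failure is caused only by large values of $x$.

**4.3 THEOREM.** *Let the functions of a convex model be real analytic on a neighbourhood of $R^n\times\{\theta^*\}$, and let an MICQ hold relative to a region of stability $S$. Let $\theta(t)\in S$ be analytic at $0+$ and tend to $\theta^*$. Then for every closed ball $B\subset R^n$ there is a function $u(t)\in R^q_+$, analytic at $0+$, such that for all small $t>0$*

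$$L_*^<(x,u(t);\theta(t))\ge\tilde f(\theta^*)\qquad\text{for all }x\in F^=(\theta(t))\cap B.$$

PROOF. Take $K=K_0$. In place of (T1) we use the following result (see [6] and [7, Section 5]). Add to the language of ordered fields the restrictions to compact boxes of functions analytic on neighbourhoods of those boxes. Then the germs at $0+$ of definable functions are the convergent Puiseux series. A formula of this language holds for given germs in $\bar K_0$ exactly when it holds for their values at all small $t>0$. Consequently, Lemma 3.3 and its proof apply to sets definable in this language.

Enlarge $B$ so that its interior contains the points $x_\theta$. By convexity, $i\in\mathscr P^=(\theta)$ exactly when $f^i(\cdot,\theta)$ vanishes on $F(\theta)\cap B$. This condition is definable, so $\mathscr P^=(\theta(t))$ is constant for small $t>0$. We repeat the induction of Lemma 3.4 for the functions (4.1) at $\theta=\theta(t)$, adding the constraint $x\in B$ to $X$ and to (3.6). The set $D$ is closed by compactness and transfer. It remains to show that (3.6) is inward.

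The constraint $x\in B$ is covered by Lemma 3.2. Each of the other constraints is a convex function of $x$ plus a linear term in $(a,b)$. That function of $x$ is a $K_0$-linear combination of $1$ and the functions $f^j(x,\theta(t))$. For $x\in B$, the germ $\pi x$ is analytic and has the same limit as $x$. So the value and the gradient of the constraint at $\pi(x,a,b)$ have their entries in $K_0$.

The only other property used in the proof of Lemma 3.2 is (3.4), for the function $\rho$ defined there and some real $\gamma>0$. After a substitution $t=\tau^l$, the function $\rho''(s)$ is a power of $\tau$ times a function analytic in $(s,\tau)$ near $[0,1]\times\{0\}$. It therefore vanishes identically or equals $\tau^k(h(s)+O(\tau))$, uniformly on $[0,1]$, where $h\ge0$ is analytic and not identically zero. In the second case both integrals in (3.3) are asymptotic to positive multiples of $\tau^k$. In either case (3.4) follows.

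The induction now gives a multiplier that is meromorphic at $0+$. It satisfies (4.2), so it is analytic at $0+$. □

## 5. Necessary conditions along analytic paths

To differentiate (2.2) we also need to know how the set $F^=(\theta)$ moves. The implicit function theorem does not apply, since the gradients of the constraints that define it may vanish. Lemma 3.2 takes its place.

**5.1 LEMMA.** *Let the convex model be polynomial and let $S$ be a region of stability at $\theta^*$. Suppose that $\theta(t)\in S$ tends to $\theta^*$ and that $c(\theta(t))$ is analytic at $0+$. Then, for every $x^*\in F(\theta^*)$, the orthogonal projection $x(t)$ of $x^*$ on $F^=(\theta(t))$ is analytic at $0+$ and tends to $x^*$.*

PROOF. Take $K=K_0$. By (T1), a formula with parameters in $K$ holds over $\bar K$ exactly when it holds over $R$ for all small $t>0$. Let $J$ be the constant value of $\mathscr P^=(\theta(t))$ for small $t>0$, and let $A\subset\bar K^n$ be defined by $f^i(x,\theta(t))\le0$, $i\in J$. This set is nonempty and affine by Lemma 2.4, and inward by Lemma 3.2. Hence $\pi A\subset A$. It follows that $A=z+V$, where $z\in K^n$ and $V$ is a linear subspace with $\pi V\subset V$.

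Let $y\in V$ have its entries in a finite extension $E\subset\bar K$ of $K$. Choose bases $(e_j)$ and $(e_j^*)$ of $E$ over $K$ that are dual for the nondegenerate form $(a,b)\mapsto\pi(ab)$. Then $y=\sum_je_j\pi(e_j^*y)$, so $V$ is spanned by vectors from $K^n$.

The projection of $x^*$ on $A$ is thus found from linear equations over $K$, and it lies in $K^n$. So $x(t)$ is meromorphic at $0+$. By stability, $\|x(t)-x^*\|\le\operatorname{dist}(x^*,F(\theta(t)))\to0$. □

**5.2 THEOREM.** *Let the convex model be polynomial, with $c$ analytic near $\theta^*$, and let an MICQ hold relative to a region of stability $S$. Let $\theta(t)\in S$ be analytic at $0+$ and tend to $\theta^*$. Put $\bar u=\lim_{t\to0+}U(\theta(t))$, with $U$ from Theorem* 4.1(ii). *Then, for every $x^*\in\tilde F(\theta^*)$ and its projection $x(t)$ on $F^=(\theta(t))$,*

$$\nabla_\theta L^<_*(x^*,\bar u;\theta^*)\,\theta'(0)+\nabla_xL^<_*(x^*,\bar u;\theta^*)\,x'(0)\ge0. \tag{5.1}$$

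PROOF. Write $u(t)=U(\theta(t))$. The function $h(t)=L^<_*(x(t),u(t);\theta(t))$ is analytic at $0+$, and $h(t)\ge\tilde f(\theta^*)$ by (2.2). Its limit is

$$h(0)=\tilde f(\theta^*)+\sum_{i=1}^q\bar u_if^i(x^*,\theta^*).$$

Every term of the sum is non-positive, so every term is zero, and $h'(0)\ge0$. This derivative is the left-hand side of (5.1) plus $\sum_iu_i'(0)f^i(x^*,\theta^*)$. If $f^i(x^*,\theta^*)<0$, then $\bar u_i=0$ and hence $u_i'(0)\ge0$. So the last sum is non-positive, and (5.1) follows. □

REMARK. The first-order condition in [13, Theorem 5.2] concerns inputs with $F(\theta^*)\subset F^=(\theta)$. For them $x(t)=x^*$, and (5.1) reduces to that condition in the direction $\theta'(0)$. For polynomial models with analytic coefficients, and along analytic paths, we need neither this inclusion nor uniqueness of the saddle point. The vector $\bar u$ may depend on the path.

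## 6. Examples

In all three examples $\theta^*=0$, $\tilde f(0)=0$, $S=I$, and the hypotheses of Theorem 2.3 hold. The first shows that the function $U$ of Theorem 4.1(ii) cannot in general be taken from the Kuhn-Tucker conditions.

**6.1 EXAMPLE.** Let $I=[0,1/4]$ and

$$f^0=x_2-2\theta^2x_1+\theta^2,\qquad f^1=x_1^2-x_2-\theta,\qquad f^2=-x_2.$$

Slater's condition holds, so $F^=(\theta)=R^2$. For $\theta>0$ the optimal solution is $(\theta^{1/2},0)$, the optimal value is $\theta^2-2\theta^{5/2}$, and the only Kuhn-Tucker multiplier is $(\theta^{3/2},1-\theta^{3/2})$. None of these is analytic at $0+$.

For $\theta>0$, condition (2.2) reads

$$u_1+u_2=1,\qquad u_1(\theta-u_1)\ge\theta^3.$$

No constant vector satisfies it for all small $\theta$. The analytic function $U(\theta)=(2\theta^2,1-2\theta^2)$ satisfies (2.2) on all of $I$.

The second example shows that "polynomial" cannot be replaced by "analytic" in Theorem 4.1(ii), and that the ball in Theorem 4.3 is needed.

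**6.2 EXAMPLE.** Let $I=[0,1/2]$ and

$$\kappa(a,b)=(1+\theta)\sqrt{1+a^2+b^2}-(1-\theta)b.$$

The convex function $\kappa(a,b)-2ra$ is positive if $r^2\le\theta$, and it is unbounded below otherwise. With $x^*=(1,0,0,0)$, put

$$f^0=\theta[\kappa(x_1,x_2)-2\theta x_3],\qquad f^1=\kappa(x_3,x_4)-2x_1,\qquad f^2=\|x-x^*\|^2-\theta.$$

Then $F(0)=\{x^*\}\subset F(\theta)$, so $I$ is a region of stability. Also $\mathscr P^<(0)=\{1\}$, and $F^=(\theta)=R^4$ for $\theta>0$. For $\theta>0$ and $u=\theta w$ we have

$$L^<_*/\theta=[\kappa(x_1,x_2)-2wx_1]+[w\kappa(x_3,x_4)-2\theta x_3].$$

This is bounded below exactly when $w>0$, $w^2\le\theta$ and $(\theta/w)^2\le\theta$, and then it is positive. Hence an MICQ holds, but (2.2) forces $U(\theta)=\theta^{3/2}$.

The last example explains why the theorem is one-sided and why the coefficients must be analytic along the path.

**6.3 EXAMPLE.** Let $I=[-1,1]$, let $a$ be continuous with $a(0)=0$, and put

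$$f^0=x_3,\quad f^1=a(\theta)x_1-x_3,\quad f^2=-a(\theta)x_2-x_3,\quad f^3=x_1^2-x_1,\quad f^4=x_2^2-x_2.$$

Slater's condition holds and $\tilde f\equiv0$. Since $x_3$ is free, (2.2) requires $u_1+u_2=1$. At $x=(1,0,0)$ and $x=(0,1,0)$ it requires $a(\theta)u_1\ge0$ and $a(\theta)u_2\le0$. Thus $U_1(\theta)=1$ where $a(\theta)>0$, and $U_1(\theta)=0$ where $a(\theta)<0$.

For $a(\theta)=\theta$ the data are polynomial in $(x,\theta)$, yet every multiplier function jumps at $\theta^*$. The limit in Theorem 4.1(ii) therefore depends on the path. For the $C^\infty$ function $a(\theta)=e^{-1/\theta^2}\sin(1/\theta)$, no multiplier function even has a limit as $\theta\to0+$.
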